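# The Jensen–Shannon Distance Between Graphs: Locality and Relative-Error Computation in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The von Neumann graph entropy (VNGE) is applied to graph sequences mainly through the Jensen–Shannon (JS) distance between consecutive graphs. Existing fast methods subtract approximate entropies, which gives no relative accuracy when the graphs are close. This paper introduces **R**elative-error **IN**cremental **G**raph distance (RING), which computes the distance itself within a factor $1\pm\varepsilon$, with no assumption on the spectrum. RING takes nearly linear time for any two weighted graphs. For a recorded sequence, it finds all consecutive distances in time nearly linear in the size of the first graph plus the number of edge changes. The only steps that cost more are those that nearly rescale the whole graph, and such steps can encode triangle detection. We also prove a locality theorem for unweighted graphs. Apart from an explicit term for the change in size, the JS divergence equals a degree-weighted edit count up to a factor logarithmic in the maximum degree. That factor is optimal among estimators that see only the degrees and the changes. Locality also leads to an online $(1\pm\varepsilon)$ algorithm.

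## 1. Introduction

Many tasks in network analysis ask how far a graph has moved from its previous state. One widely used answer treats the trace-normalized Laplacian as a density matrix (Braunstein et al., 2006) and compares graphs by the quantum JS divergence (Majtey et al., 2005; De Domenico et al., 2015). Its square root is a metric (Virosztek, 2021; Sra, 2021). Direct evaluation needs three full eigendecompositions.

Chen, Wu, Liu and Rajapakse (2019) proposed FINGER to obtain this distance in linear time, and incrementally in time proportional to the change. They bound the entropy error by $o(\ln n)$ for balanced spectra. The quantity of interest is far smaller than that error. As shown below, inserting one edge into a large $r$-regular graph with $m$ edges gives a divergence of order $1/(mr)$. Whether the distance can be computed accurately at the speed they sought has remained open.

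**Contributions.** We estimate the divergence directly, without estimating any entropy.

- **Locality.** For unweighted graphs, a formula in the changed edges and their endpoint degrees determines the divergence, plus a size term, up to an optimal logarithmic factor. The factor is a constant when no node both gains and loses edges (Theorems 1 and 2).
- **Two graphs.** The distance between any two weighted graphs can be computed to relative error $\varepsilon$ in nearly linear time (Theorem 3).
- **Graph sequences.** The same accuracy costs $\varepsilon^{-4}$ times a polylogarithm per edge change in a recorded sequence, apart from near-rescalings (Theorem 4 and Proposition 1). For unweighted graphs there is also an online algorithm, whose cost is governed by the degrees at the changed edges (Theorem 5).

**Related Work.** Later work improved the approximation of a single entropy, using quadratic formulas (Choi et al., 2020) or trace estimation (Tsitsulin et al., 2020; Kontopoulou et al., 2020; Benzi et al., 2023). Subtracting such estimates controls the divergence only additively. The closest structural result is due to Liu, Fu and Wang (2021). They show that the VNGE of an unweighted graph is within one nat of its degree entropy, and they propose a distance based on degrees. That distance vanishes on every degree-preserving change. We know of no earlier nearly linear-time algorithm that approximates the JS distance within even a constant factor.

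Several tools are borrowed. The norm in Section 2.1 is the Bogoliubov–Kubo–Mori metric (Petz & Tóth, 1993), and integration over shifts also underlies Virosztek's proof. Our trace estimator combines Hutchinson (1989) with the factorization used by Spielman and Srivastava (2011). Recursion on time goes back to Eppstein (1994). Recursive approximate Schur complements were used for effective resistances by Durfee et al. (2017), and under offline updates by Li et al. (2020).

## 2. RING: Theory and Algorithms

### 2.1 Background and Preliminaries

Let $G$ and $G'$ be undirected graphs on the same $n$ nodes, with $m,m'\ge1$ edges and weights in $[1,W]$. The update $\Delta G$ lists the $k\ge1$ node pairs whose weights differ, together with their new weights. Let $L,L'$ be the Laplacians and $S,S'$ their traces. Put

$$\rho=\frac LS,\qquad \rho'=\frac{L'}{S'},\qquad \rho_s=(1-s)\rho+s\rho',\qquad X=\rho'-\rho,\qquad \Delta=L'-L .$$

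With $H(\rho)=-\operatorname{tr}\rho\ln\rho$, the JS divergence is

$$J=H(\rho_{1/2})-\tfrac12\big[H(\rho)+H(\rho')\big]\in[0,\ln2],$$

and the JS distance is $\sqrt J$. Chen et al. average the graphs before normalizing. The two definitions agree when $S=S'$. Otherwise theirs can be negative, so we use the standard one. The relative change in size is

$$\sigma=\frac{|S-S'|}{S+S'}.$$

For $M\succeq0$ and a symmetric $Z$ whose range lies in that of $M$, define

$$\Phi_M(Z,t)=\operatorname{tr}\big[\big((M+tI)^{-1}Z\big)^2\big],\qquad \|Z\|_M^2=\int_0^\infty\Phi_M(Z,t)\,dt .$$

**Lemma 1 (Quadratic form of $J$).**

(a) $J=\frac12\int_0^1\min(s,1-s)\,\|X\|_{\rho_s}^2\,ds$, and $4J\le\|X\|^2_{\rho_{1/2}}\le16J$.

(b) If $N=\|\Delta\|^2_{L+L'}/(S+S')$, then $N/5\le J+\sigma^2\le3N$.

(c) If the nodes whose strength (weighted degree) is unchanged carry a fraction $\beta$ of $S+S'$, then $\beta\sigma^2\le8J$.

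Call an update a **near-rescaling** if $J<\sigma^2/1000$. Such an update must change the total weight. By (c), it must also change the strengths of nodes carrying more than 99% of $S+S'$. For every other update, $J+\sigma^2=\Theta(J)$.

Running times count arithmetic operations, and $\tilde O$ hides factors polylogarithmic in the input size, $W$ and $1/\varepsilon$. Randomized guarantees hold with high probability. All proofs appear in the supplementary material.

### 2.2 Approximation of the JS Divergence by a Local Formula

In this subsection $G$ and $G'$ are unweighted. Let $D_u$ be the degree of $u$ in the union graph $U=G\cup G'$, and let $d=\max_uD_u$. Let $\delta_u$ be the change in the degree of $u$. Define

$$F=F_1+F_2,\qquad F_1=\sum_{u:\,\delta_u\ne0}\frac{\delta_u^2}{D_u},\qquad F_2=\sum_{uv\text{ changed}}\frac1{\max(D_u,D_v)} .$$

Given a table of degrees, $F$ is computed deterministically in $O(k)$ time. Call an update *node-monotone* if no node both gains and loses edges. Every batch of insertions is node-monotone.

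**Theorem 1 (Locality).** For all unweighted $G$ and $G'$,

$$\frac1{40}\cdot\frac F{m+m'}\ \le\ J+\sigma^2\ \le\ 300\,(1+\ln d)\,\frac F{m+m'} .$$

If the update is node-monotone, then also $J+\sigma^2\le108\,F_1/(m+m')$.

No connectivity or expansion is assumed, although $\|\cdot\|_M$ is sensitive to small eigenvalues. For the Hellinger distance between Laplacians, the logarithm and the size term both disappear.

**Corollary 1 (Square roots of Laplacians).** For all unweighted $G$ and $G'$,

$$F/8\le\big\|\sqrt{L'}-\sqrt L\big\|_{\rm Fro}^2\le504F .$$

For the JS divergence, no better formula can remove the logarithm.

**Theorem 2 (Optimality).** For every integer $q\ge2$ there are two unweighted instances with the same degrees, the same $\Delta G$, $\sigma=0$ and $d=2q$, whose divergences have ratio at least $(\ln q)/150$. Hence any estimator that sees only the degrees and $\Delta G$, and always lies in $[cJ,CJ]$, has $C/c=\Omega(\log d)$.

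### 2.3 RING-Fast: Relative Approximation for Two Graphs

Let $M_s$ be the convex combination of $L$ and $L'$ with coefficients proportional to $(1-s)/S$ and $s/S'$. It is a multiple of $\rho_s$.

**Lemma 2 (Discretization).** For sufficiently small $\eta>0$ there are grids $\{s_j\}$ and $\{t_l\}$, each of size $\tilde O(1/\eta)$, that depend only on $n,W,\eta$. There are also explicit numbers $c_{jl},c'_{jl},\Gamma\ge0$, which depend in addition on $S$ and $S'$, such that $\Gamma=O(\sigma^2\log\frac1\eta)$ and

$$\sum_{j,l}c_{jl}\,\Phi_{M_{s_j}}(X,t_l)=(1\pm O(\eta))\,J,\tag{1}$$

$$\sum_{j,l}c'_{jl}\,\Phi_{M_{s_j}}(\Delta,t_l)=(1\pm O(\eta))\,(J+\Gamma).\tag{2}$$

Each term of (1) is $O(\eta^2)J$. Each term of (2) is $O(\eta^2)(J+\sigma^2)$.

The terms are nonnegative and individually small, so one random probe per term suffices.

> **Algorithm 1: RING-Fast**
> 1. For each $(j,l)$, write $A=M_{s_j}+t_lI=CC^\top$, where $C$ has one column per edge and per node.
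> 2. Draw a fresh sign vector $g$. Solve $Ax=Cg$ and $Ay=Xx$. Set $\xi_{jl}=y^\top Ay$.
> 3. Form $\sum c_{jl}\xi_{jl}$. Return the median over logarithmically many repetitions.

**Theorem 3 (Two graphs).** For any weighted $G,G'$ and $0<\varepsilon\le\frac12$, Algorithm 1 with $\eta=\Theta(\varepsilon)$ returns $(1\pm\varepsilon)J$ in time $\tilde O((n+m+m')/\varepsilon^2)$.

### 2.4 RING-Sequence: Relative Approximation for a Graph Sequence

The matrix $\Delta$ in (2) is supported on the endpoints of changed pairs. All other nodes can therefore be eliminated, and nearby steps can share that work.

> **Algorithm 2: RING-Sequence**
> 1. For each $t_l$, join a ground node to every node by an edge of weight $t_l$.
> 2. Recursively halve the sequence. For each interval, compute an approximate Schur complement onto the ground and the nodes touched in that interval.
> 3. At each single step, probe (2) on the resulting small graphs and subtract $\Gamma$.
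> 4. If the result is below $\sigma^2/2000$, replace it with the output of Algorithm 1.

**Theorem 4 (Graph sequences).** Let weighted graphs $G_0,\dots,G_T$ be given by $G_0$ and a list of $K$ edge changes, grouped arbitrarily into $T$ updates. Let $m_i$ be the number of edges of $G_i$. Algorithm 2 returns every divergence $J(G_{i-1},G_i)$ within a factor $1\pm\varepsilon$. Its total time is

$$\tilde O\big((n+m_0+K)/\varepsilon^4\big),$$

plus $\tilde O((n+m_{i-1}+m_i)/\varepsilon^2)$ for each step $i$ that is a near-rescaling.

The extra cost reflects a computational barrier.

**Proposition 1 (Near-rescalings).** Suppose an algorithm approximates all consecutive divergences within a constant factor, on every weighted sequence, in time $\tilde O(n+m_0+K)$. Then triangles in $n$-node graphs can be detected in time $\tilde O(n^2)$.

### 2.5 RING-Online: Relative Approximation Without Lookahead

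**Theorem 5 (Online updates).** Store an unweighted graph by its edge list, adjacency lists and degrees. Given an update that is not a near-rescaling, one can return $(1\pm\varepsilon)J$ in time

$$\tilde O(k/\varepsilon^2)+\operatorname{poly}(h,1/\varepsilon,\log n),\qquad h=k/F .$$

A near-rescaling costs at most one additional call to Algorithm 1.

Since $F\ge F_2$, the parameter $h$ is at most the harmonic mean of $\max(D_u,D_v)$ over the changed edges. For a node-monotone update, $F_1\ge\sum_{uv\text{ changed}}(1/D_u+1/D_v)$, so the maximum can be replaced by the minimum.

## 3. Applications

The following are consequences of the theorems. No experiments are reported.

**Rewiring.** Suppose $G$ and $G'$ are both $r$-regular and differ in $k$ edges. Theorem 1 gives $J\ge k/(80rS)$. Degree-based distances return zero. Incremental FINGER returns the divergence $k\ln(n/2)/(2S^2)$, which is too small by a factor of at least $n/(40\ln(n/2))$. Since $\sigma=0$, Theorems 4 and 5 apply with no extra cost.

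**Growing networks.** For a batch of insertions, the degree term $F_1$ alone determines $J+\sigma^2$ up to absolute constants. This justifies degree-based scores in the growth setting. If a new node arrives with $r$ edges, as in preferential attachment, then $h\le r$. Theorem 5 then takes $\operatorname{poly}(r,1/\varepsilon,\log n)$ time, however large the hubs are, unless the step is a near-rescaling.

## 4. Conclusion

The JS distance between graphs can be computed to relative accuracy in nearly linear time. On a recorded sequence, the cost is nearly proportional to the amount of change, apart from near-rescalings. On unweighted graphs, the divergence is governed by an explicit degree-weighted edit count. We do not obtain polylogarithmic online updates for arbitrary weighted graphs. Progress on incremental effective resistances (Goranci et al., 2026) may help with that problem.

---

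# Supplementary Material

## A. Proof of Lemma 1

Write $R=(M+tI)^{-1}$ and $b_{uv}=e_u-e_v$. Let $\Lambda(a,b)=(a-b)/\ln(a/b)$ be the logarithmic mean, with $\Lambda(a,a)=a$. It satisfies $\sqrt{ab}\le\Lambda(a,b)\le\max(a,b)$. For $Z$ as in Section 2.1 and any symmetric $Y$, put

$$\langle Z,Y\rangle_M=\int_0^\infty\operatorname{tr}(RZRY)\,dt=\sum_{\lambda_i,\lambda_j>0}\frac{Z_{ij}Y_{ij}}{\Lambda(\lambda_i,\lambda_j)},$$

where entries are taken in an eigenbasis of $M$. If $0\preceq A\preceq B$, then

$$\operatorname{tr}(AZAZ)\le\operatorname{tr}(BZAZ)\le\operatorname{tr}(BZBZ).\tag{S1}$$

These formulas give three facts.

- **(N1)** $\|Z\|^2_{cM}=\|Z\|_M^2/c$. If $M\preceq cM'$, then $\|Z\|_{M'}^2\le c\|Z\|_M^2$.
- **(N2)** $\langle Z,M\rangle_M=\operatorname{tr}Z$.
- **(N3)** If $Z,Y\succeq0$, then $\langle Z,Y\rangle_M\ge0$. If also $Z\preceq M$, then $\langle Z,Y\rangle_M\le\operatorname{tr}Y$.

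We also use $M\preceq2\operatorname{diag}(M)$, which holds for every Laplacian.

**(a)** The function $g(s)=-H(\rho_s)$ is continuous on $[0,1]$. For $0<s<1$, the matrix $\rho_s$ is positive definite on the range of $\rho_{1/2}$. There the formula $\ln A=\int_0^\infty[(1+t)^{-1}I-(A+tI)^{-1}]\,dt$ gives $g''(s)=\|X\|_{\rho_s}^2$. Taylor's formula about $\frac12$ yields the integral. The two bounds follow from (N1) and

$$2\min(s,1-s)\,\rho_{1/2}\preceq\rho_s\preceq2\rho_{1/2}.\tag{S2}$$

**(b)** Put $M=L+L'$, $V=S+S'$ and $\theta=(S'-S)/V$. Then $\Delta=\theta M+\frac V2(1-\sigma^2)X$. Since $\operatorname{tr}X=0$, (N2) gives

$$N=\sigma^2+\tfrac14(1-\sigma^2)^2\,V\|X\|_M^2 .$$

We have $V(1-\sigma)\rho_{1/2}\preceq M\preceq V(1+\sigma)\rho_{1/2}$. By (a) and (N1),

$$(1-\sigma)^2J\le N-\sigma^2\le4(1-\sigma)(1+\sigma)^2J\le5J .$$

Since $J\le1$ and $\sigma^2+(1-\sigma)^2\ge\frac12$, we also get $N\ge\max(\sigma^2,J/2)$. Both inequalities follow.

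**(c)** By (N1), $\|X\|^2_{\rho_{1/2}}\ge\frac12\sum_uX_{uu}^2/(\rho_{1/2})_{uu}$, summed over non-isolated nodes. A node with strength $w$ in both graphs contributes $2w\sigma^2V/(SS')\ge4\sigma^2\cdot2w/V$ to the sum. Hence $16J\ge2\beta\sigma^2$. ∎

## B. Proof of Theorem 1

Discard the nodes isolated in $U$. Write $\|\cdot\|_U$ for $\|\cdot\|_{L_U}$, and let $D=\operatorname{diag}(D_u)$. Since $L_U\preceq L+L'\preceq2L_U$, Lemma 1(b) gives

$$\frac{\|\Delta\|_U^2}{20(m+m')}\le J+\sigma^2\le\frac{3\|\Delta\|_U^2}{2(m+m')}.\tag{S3}$$

The lower bound of the theorem follows from $L_U\preceq2D$:

$$\|\Delta\|_U^2\ge\frac12\sum_{u,v}\frac{\Delta_{uv}^2}{\Lambda(D_u,D_v)}\ge\frac F2.\tag{S4}$$

The upper bound rests on the following inequality.

**Lemma 3.** Every symmetric $Y$ satisfies $\operatorname{tr}(\Delta Y)^2\le126\,F\,\operatorname{tr}(YL_UY)$.

*Proof.* Put $\mathcal E=\operatorname{tr}(YL_UY)=\sum_{uv\in U}\|Yb_{uv}\|^2$. Let $\mu_u$ be the uniform probability vector on the neighbors of $u$ in $U$, so that $\|\mu_u\|^2=1/D_u$. Put $g_u=e_u-\mu_u$. This is the average of $b_{uv}$ over the neighbors $v$, so convexity gives

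$$\sum_uD_u\|Yg_u\|^2\le2\mathcal E.\tag{S5}$$

*Step 1: row $u$ of $Y$ is nearly constant around $u$.* Let $z_u=e_u^\top Y\mu_u$. For $v$ equal or adjacent to $u$, set

$$r_{uv}=Y_{uv}-z_u=(Yg_u)_v-b_{uv}^\top Y\mu_u .$$

Then $r_{uv}^2\le2(Yg_u)_v^2+2\|Yb_{uv}\|^2/D_u$. Summing over these ordered pairs and using (S5),

$$\sum_{u,v}D_u\,r_{uv}^2\le8\mathcal E.\tag{S6}$$

*Step 2: two neighbors of a common node.* Let $v$ and $w$ be neighbors of $u$. By the symmetry of $Y$,

$$z_v-z_w=(b_{uw}-b_{uv})^\top Y(\mu_v+\mu_w)+g_w^\top Y\mu_v-g_v^\top Y\mu_w .$$

With $y_{uv}=\|Yb_{uv}\|+\|Yg_v\|$, this gives

$$|z_v-z_w|\le(y_{uv}+y_{uw})\big(D_v^{-1/2}+D_w^{-1/2}\big).\tag{S7}$$

The degree of $u$, which may be small, does not appear.

*Step 3: pairing the changes.* Write $\Delta=\sum x_{uv}b_{uv}b_{uv}^\top$ over the changed edges, with $x_{uv}=\pm1$. Orient each changed edge toward its endpoint of larger degree $D$, breaking ties arbitrarily. At each node, pair outgoing insertions with outgoing deletions as far as possible.

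Let $\operatorname{in}(u)$ count the changed edges entering $u$. The signs of all changed edges at $u$ sum to $\delta_u$. So at most $|\delta_u|+\operatorname{in}(u)$ edges leaving $u$ are unpaired. Since $\delta_u$ is an integer, $|\delta_u|\le\delta_u^2$. Also $\sum_u\operatorname{in}(u)/D_u=F_2$. Therefore

$$\sum_{\text{unpaired }u\to v}\frac1{D_u}\le F.\tag{S8}$$

*Step 4: summation.* We have

$$\operatorname{tr}(\Delta Y)=\sum_u\delta_ur_{uu}+\sum_{uv\text{ changed}}x_{uv}(z_u+z_v-2Y_{uv}).$$

In the second sum, an unpaired edge contributes $-x_{uv}(r_{uv}+r_{vu})$. An insertion $u\to v$ paired with a deletion $u\to w$ contributes $-2r_{vu}+2r_{wu}-(z_v-z_w)$.

Each variable $r_{ab}$ occurs at most once. By Cauchy–Schwarz, (S6) and (S8), the $r$-terms have total absolute value at most

$$\sqrt{8\mathcal E\,(F_1+F+4F_2)}\le\sqrt{40\,\mathcal EF}.$$

By (S5), $\sum_{u\to v}y_{uv}^2\le2\mathcal E+4\mathcal E$. So by (S7) and Cauchy–Schwarz, the terms $|z_v-z_w|$ total at most $\sqrt{12\mathcal E\cdot2F_2}$. Finally, $(\sqrt{40}+\sqrt{24})^2<126$. ∎

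**The general upper bound.** Define $B_M=\sum\Delta_{ij}^2/(\lambda_i+\lambda_j)$, in an eigenbasis of $M$ and over positive eigenvalues. Apply Lemma 3 with $Y_{ij}=\Delta_{ij}/(\lambda_i+\lambda_j)$ in an eigenbasis of $L_U$, taking $Y=0$ on the kernel. Then $\operatorname{tr}(\Delta Y)=B_{L_U}$ and $\mathcal E=B_{L_U}/2$. Hence

$$B_{L_U}\le63F.\tag{S9}$$

Split the integral defining $\|\Delta\|_U^2$ at $\tau=1/d$. Since $\pm\Delta\preceq L_U$ and $\Delta$ has rank at most $k$, we have $\Phi_{L_U}(\Delta,t)\le k$. The range $t\le\tau$ therefore contributes at most $k/d\le F$.

For eigenvalues $a,b\in(0,2d]$, put $y=\big|\ln\frac{a+\tau}{b+\tau}\big|\le\ln(3d^2)$. Then

$$\int_\tau^\infty\frac{dt}{(a+t)(b+t)}=\frac{y\coth(y/2)}{a+b+2\tau}\le\frac{2+y}{a+b}.$$

So $\|\Delta\|_U^2\le F+63F\,(2+\ln(3d^2))\le200(1+\ln d)F$. Now apply (S3).

**Node-monotone updates.** Let $P$ be the unweighted Laplacian of the changed edges. Its degrees are $|\delta_u|$, and $\pm\Delta\preceq P\preceq L_U$. By (N3), $\langle P-\Delta,P+\Delta\rangle_U\ge0$, so $\|\Delta\|_U\le\|P\|_U$.

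Put $\Omega=\operatorname{diag}(|\delta_u|/D_u^2)$. Using $e_u=g_u+\mu_u$ and $g_u=L_Ue_u/D_u$,

$$P\preceq2\sum_u|\delta_u|e_ue_u^\top\preceq4L_U\Omega L_U+4\sum_u|\delta_u|\mu_u\mu_u^\top.\tag{S10}$$

The last sum has trace $\sum_u|\delta_u|/D_u\le F_1$. For the other term, use $a^2b^2/\Lambda(a,b)\le ab(a+b)/2$ and $(L_U^2)_{uu}=D_u^2+D_u$:

$$\|L_U\Omega L_U\|_U^2\le\operatorname{tr}(L_U\Omega L_U^2\Omega)\le2\operatorname{tr}(D\Omega L_U^2\Omega)\le4F_1 .$$

Take the inner product of (S10) with $P$. By (N3) and Cauchy–Schwarz,

$$\|P\|_U^2\le8\|P\|_U\sqrt{F_1}+4F_1 .$$

Thus $\|P\|_U^2\le(4+\sqrt{20})^2F_1\le72F_1$, and (S3) completes the proof. ∎

## C. Proof of Corollary 1

We have $B_M=\sup_Y\,[2\operatorname{tr}(\Delta Y)-2\operatorname{tr}(YMY)]$ over symmetric $Y$. So $B_M$ is decreasing in $M$, and $B_{cM}=B_M/c$.

For the upper bound, let $L_s=L+s\Delta\succeq\min(s,1-s)L_U$. In an eigenbasis of $L_s$, the derivative of $\sqrt{L_s}$ has entries $\Delta_{ij}/(\sqrt{\lambda_i}+\sqrt{\lambda_j})$. By (S9), its squared Frobenius norm is at most $B_{L_s}\le63F/\min(s,1-s)$. Since $\int_0^1\min(s,1-s)^{-1/2}ds=\sqrt8$, the upper bound follows.

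For the lower bound, put $Y=\sqrt{L'}-\sqrt L$ and $Q=\sqrt{L'}+\sqrt L$. Then $QY+YQ=2\Delta$. In an eigenbasis of $Q$, the inequality $(a+b)^2\le2(a^2+b^2)$ gives $\|Y\|_{\rm Fro}^2\ge2B_{Q^2}$. Since $Q^2\preceq2(L+L')\preceq8D$,

$$\|Y\|_{\rm Fro}^2\ge\frac14\sum_{u,v}\frac{\Delta_{uv}^2}{D_u+D_v}\ge\frac F8.\qquad∎$$

## D. Proof of Theorem 2

Take $2q^2$ nodes that include disjoint sets $A$ and $B$ of size $q$, and take two further nodes $a,b$. In $G$, join $a$ to $A$ and $b$ to $B$. In $G'$, join $a$ to $B$ and $b$ to $A$. Both graphs also contain the same partition of the $2q^2$ nodes into $2q$ cliques of size $q$.

- In instance I, $A$ and $B$ are two of the cliques.
- In instance II, each clique contains exactly one node of $A\cup B$.

The instances have the same degrees and the same update, with $\sigma=0$ and $d=2q$.

Put $z=e_a-e_b$ and $y=1_A-1_B$. Then $\Delta=zy^\top+yz^\top$, $L_Uz=2qz$ and $y\perp z$. Therefore

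$$\|\Delta\|_U^2=4\int_0^\infty\frac{y^\top(L_U+tI)^{-1}y}{2q+t}\,dt .$$

In instance I, $L_Uy=2y$. So $\|\Delta\|_U^2=8q/\Lambda(2q,2)\ge4\ln q$.

In instance II, identify each clique with $K_q$ so that its node in $A\cup B$ is node 1. Consider the vectors that vanish at $a$ and $b$, equal some $\phi$ on each clique meeting $A$, and equal $-\phi$ on each clique meeting $B$. They form an invariant subspace containing $y$, on which $L_U$ acts as $L_{K_q}+2e_1e_1^\top$. So $y^\top(L_U+tI)^{-1}y=2q\,r(t)$, where

$$r(t)=e_1^\top(L_{K_q}+2e_1e_1^\top+tI)^{-1}e_1\le\min\Big(\frac12,\ \frac1{q+t}+\frac1{qt}\Big)\le\frac1{q+t}+\frac1{\sqrt{2qt}} .$$

Integration gives $\|\Delta\|_U^2\le8(\ln2+\pi/2)<19$. By (S3), the ratio of the two divergences is at least $4\ln q/(30\cdot19)$. ∎

## E. Proof of Lemma 2

Put $a_s=(1-s)/S+s/S'$, so that $\rho_s=a_sM_s$. Put $\gamma_s=(1/S'-1/S)/a_s$. Direct calculation gives

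$$X-\gamma_s\rho_s=\frac{\Delta}{a_sSS'},\qquad|\gamma_s|\le\frac\sigma{\min(s,1-s)} .$$

With $\kappa_s=1/(a_s^3S^2S'^2)$, facts (N1) and (N2) yield

$$\|X\|_{\rho_s}^2=a_s^{-1}\|X\|_{M_s}^2=\kappa_s\|\Delta\|_{M_s}^2-\gamma_s^2.\tag{S11}$$

**The grid in $s$.** Partition $[\eta,1-\eta]$ into $O(\eta^{-1}\log\frac1\eta)$ intervals $I_j$ such that $|I_j|\le\eta\min(s,1-s)$ throughout $I_j$. Choose $s_j\in I_j$, and put $\omega_j=\frac12|I_j|\min(s_j,1-s_j)$.

By (S2), the integrand $\frac12\min(s,1-s)\|X\|^2_{\rho_s}$ is at most $4J$. The omitted ends therefore contribute $O(\eta)J$. On each $I_j$, the numbers $s$ and $1-s$ vary by a factor of at most $1+\eta$, and so does $\rho_s$ in the semidefinite order. Hence

$$\sum_j\omega_j\|X\|_{\rho_{s_j}}^2=(1\pm O(\eta))J,$$

and each term is $O(\eta)J$. Also $\omega_j\gamma_{s_j}^2\le\eta\sigma^2$. Set $\Gamma=\sum_j\omega_j\gamma_{s_j}^2=O(\sigma^2\log\frac1\eta)$. By (S11),

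$$\sum_j\omega_j\kappa_{s_j}\|\Delta\|_{M_{s_j}}^2=(1\pm O(\eta))J+\Gamma,\tag{S12}$$

and each term is $O(\eta)(J+\sigma^2)$.

**The grid in $t$.** Fix $M=M_{s_j}$ and $Z\in\{X,\Delta\}$. The edge weights of $M$ lie in $[\eta/(n^2W),W]$. Its positive eigenvalues therefore lie in $[\lambda_-,\lambda_+]=[\eta/(n^4W),\,2nW]$.

For $a,b$ in this range, $\int_0^\infty dt/((a+t)(b+t))\ge1/\max(a,b)$. The ranges $t<\eta\lambda_-$ and $t>\lambda_+/\eta$ each contribute at most $\eta/\max(a,b)$. Omitting them loses at most a $2\eta$ fraction of $\|Z\|_M^2$.

Cover the remaining range by $t_l=\eta\lambda_-(1+\eta)^l$. The function $\Phi_M(Z,t)$ is decreasing in $t$, while $t^2\Phi_M(Z,t)$ is increasing. It follows that

$$\sum_l\eta t_l\,\Phi_M(Z,t_l)=(1\pm O(\eta))\|Z\|_M^2,\qquad \eta t_l\,\Phi_M(Z,t_l)\le\eta\|Z\|_M^2 .$$

Take $c_{jl}=\omega_j\eta t_l/a_{s_j}$ and $c'_{jl}=\omega_j\eta t_l\kappa_{s_j}$. ∎

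## F. Proof of Theorem 3

Write $|x|_A=\sqrt{x^\top Ax}$. We use the following solver (Spielman & Teng, 2014). Let $A$ be positive definite and symmetric diagonally dominant. Given $f$ and $\delta>0$, the solver returns $\tilde x$ with $|\tilde x-A^{-1}f|_A\le\delta|A^{-1}f|_A$, in time $\tilde O(\operatorname{nnz}(A)\log\frac1\delta)$.

**One probe.** Let $A=CC^\top$, where $C$ has $p$ columns. Let $Z$ be symmetric, and put $\varphi=\operatorname{tr}(A^{-1}ZA^{-1}Z)$. For a uniform sign vector $g$, set

$$x=A^{-1}Cg,\qquad y=A^{-1}Zx,\qquad\xi=|y|_A^2 .$$

Then $\xi=g^\top Qg$ for $Q=C^\top A^{-1}ZA^{-1}ZA^{-1}C\succeq0$, and $\operatorname{tr}Q=\varphi$. Hence

$$\mathbb E\,\xi=\varphi,\qquad\operatorname{Var}\xi\le2\operatorname{tr}Q^2\le2\varphi^2.\tag{S13}$$

We have $|x|_A\le\sqrt p$, and the map $x\mapsto A^{-1}Zx$ has norm at most $\sqrt\varphi$ with respect to $|\cdot|_A$. Approximate solves therefore change $\xi$ by $O(\delta p)\varphi$. Choose $\delta=\eta/p$. This choice does not depend on how small $\varphi$ is.

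**The sum.** Use an independent probe for each term of (1). By (S13), the variance of the sum is at most twice the largest term times the total, which is $O(\eta^2)J^2$. By Chebyshev's inequality, the result is $(1\pm O(\eta))J$ with probability at least $0.9$. Taking the median amplifies this probability.

There are $\tilde O(\eta^{-2})$ probes, and each costs $\tilde O(n+m+m')$. ∎

## G. Proof of Theorem 4

Let $\operatorname{Sc}(\mathcal N,V)$ be the Schur complement of the Laplacian of a graph $\mathcal N$ onto a node set $V$. Its quadratic form at $x$ is the minimum energy of an extension of $x$. So it is monotone and homogeneous, it can be taken in stages, and it commutes with adding edges inside $V$.

We use Theorem 2.2 of Durfee et al. (2017). Let $\mathcal N$ be connected, with $n_1$ nodes and $m_1$ edges, and let $0<\eta_0\le\frac12$. In time $\tilde O(m_1+n_1/\eta_0^2)$, one can find a graph on $V$ with $\tilde O(|V|/\eta_0^2)$ edges. With high probability, its Laplacian lies between $e^{-\eta_0}\operatorname{Sc}(\mathcal N,V)$ and $e^{\eta_0}\operatorname{Sc}(\mathcal N,V)$.

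**The recursion.** The grids of Lemma 2 are the same for all steps. Fix $t=t_l$, and join a ground node $o$ to every node with weight $t$. Build a balanced binary tree of intervals of steps, and put $\eta_0=\eta/(2+\log_2T)$. For an interval $I$, define:

- $\mathcal C_I$, the set of pairs changed during $I$;
- $V_I$, their endpoints together with $o$;
- $\mathcal N_I$, the graph of all edges outside $\mathcal C_I$, including the ground edges.

The graph $\mathcal N_I$ is connected, and its weights are constant during $I$. We compute an approximation $\mathcal H_I$ of $\operatorname{Sc}(\mathcal N_I,V_I)$. At the root, apply the cited theorem directly.

Let $I'$ be a child of $I$. The graph $\mathcal N_{I'}$ is $\mathcal N_I$ plus the pairs in $\mathcal C_I\setminus\mathcal C_{I'}$, at the weights they hold during $I'$. These pairs lie inside $V_I$, and their weights are found by binary search in the list of changes. Add them to $\mathcal H_I$, and apply the theorem with node set $V_{I'}$. By induction, every $\mathcal H_I$ is within a factor $e^{\pm\eta}$ of its target.

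On each level, the sets $\mathcal C_I$ have total size at most $K$. Summed over all levels and all $t_l$, the cost is $\tilde O((n+m_0+K)/\eta^3)$.

**A single step.** Consider a step $i$ with $k$ changes, and a grid point $(s_j,t_l)$. Add the changed pairs to $\mathcal H_{\{i\}}$ with their weights in $M_{s_j}$, and delete the row and column of $o$. The resulting matrix $A$ is within $e^{\pm\eta}$ of the Schur complement of $M_{s_j}+t_lI$ onto the touched nodes. So $A^{-1}$ is within $e^{\pm\eta}$ of the corresponding block of $(M_{s_j}+t_lI)^{-1}$. Since $\Delta$ is supported on that block, (S1) gives

$$\operatorname{tr}(A^{-1}\Delta A^{-1}\Delta)=e^{\pm2\eta}\,\Phi_{M_{s_j}}(\Delta,t_l).$$

The matrix $A$ is a Laplacian plus a nonnegative diagonal matrix. The probe of Section F therefore applies, at cost $\tilde O(k/\eta^2)$.

Probe every term of (2) independently, and subtract $\Gamma$. By Lemma 2 and (S13), the bias and the standard deviation are both $O(\eta\log\frac1\eta)(J+\sigma^2)$. Choose $\eta=c\,\varepsilon/\log(2/\varepsilon)$ for a small constant $c$, and take medians. The result $\hat J$ satisfies

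$$|\hat J-J|\le10^{-4}\varepsilon\,(J+\sigma^2).\tag{S14}$$

All steps together cost $\tilde O(K/\varepsilon^4)$.

**The final test.** Suppose $\hat J\ge\sigma^2/2000$. Then (S14) gives $\sigma^2\le2500J$, and so $|\hat J-J|\le\varepsilon J$.

Otherwise Algorithm 1 supplies a correct answer. If $J\ge\sigma^2/1000$, then (S14) gives $\hat J\ge J/2\ge\sigma^2/2000$. So Algorithm 1 is called only for near-rescalings. ∎

## H. Proof of Proposition 1

Let $\mathcal G$ be an unweighted graph on $n$ nodes, none of them isolated. Add two nodes $a,b$, and put $w=n^8$.

Fix a node $v$ of $\mathcal G$. Let $A$ consist of $a$ and the neighbors of $v$, and let $B$ be the complement of $A$. Let $c$ be the sum of the degrees of the neighbors of $v$. Let $c'$ be the number of edges of $\mathcal G$ between $A$ and $B$. Then $v$ lies in a triangle exactly when $c\ne c'$.

Let $G_v$ be $\mathcal G$ plus two stars of weight $w$, one spanning $A$ with center $a$ and one spanning $B$ with center $b$. Obtain $G'_v$ by doubling the star weights and adding the edge $ab$ with weight $c$. The sequence $G_1,G'_1,G_2,G'_2,\dots$ has $K=O(n^2)$ and can be written down in $O(n^2)$ time.

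For the step from $G_v$ to $G'_v$, put $M=L+L'$ and

$$Y=L'-2L=c\,b_{ab}b_{ab}^\top-L_{\mathcal G}.$$

Then $S'X=Y-(\operatorname{tr}Y/S)L$. Since $S'=\Theta(S)$, Lemma 1(a) gives $SJ=\Theta(\|S'X\|_M^2)$. By (N3),

$$\|(\operatorname{tr}Y/S)L\|_M^2\le(\operatorname{tr}Y)^2/S=O(n^{-5}).$$

Suppose $c\ne c'$. For $f=1_A/\sqrt{|A|}$ we have $\Phi_M(Y,t)\ge(f^\top Yf)^2/(f^\top Mf+t)^2$. Integration gives

$$\|Y\|_M^2\ge\frac{(c-c')^2}{|A|\,(c+2c')}=\Omega(n^{-3}).$$

Suppose $c=c'$. Let $\Pi$ be the projection onto the span of $1_A$ and $1_B$. Then $\Pi Y\Pi=0$ and $M\succeq w(I-\Pi)$. By (S1), $\Phi_M(Y,t)\le\|Y\|_{\rm Fro}^2/(t(w+t))$. Also $\pm Y\preceq M$, so $\Phi_M(Y,t)\le n+2$. Split the integral at $t=1/w$ and use $\|Y\|^2_{\rm Fro}=O(n^4)$. This gives $\|Y\|_M^2=O(n^{-4}\log n)$.

Thus $SJ$ is $\Omega(n^{-3})$ if $v$ lies in a triangle and $O(n^{-4}\log n)$ otherwise. For large $n$, a constant-factor estimate separates the two cases. ∎

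## I. Proof of Theorem 5

If $\sigma>\frac12$, then $k\ge|m-m'|>(m+m')/2$. In that case, run Algorithm 1 on the non-isolated nodes.

Otherwise $S/S'\in[\frac13,3]$. Each $M=M_{s_j}$ then has weights in $[\nu,1]$ on the edges of $U$, where $\nu=\eta/3$. By (S4) and (N1), $\|\Delta\|_M^2\ge k/(2h)$. It suffices to estimate each $\|\Delta\|_M^2$ to relative error $O(\eta)$. With $\eta$ chosen as in Section G, (S12) then gives (S14), and the same final test applies.

**Reduction to single entries.** Put $\zeta=\eta/h$. We have $\Phi_M(\Delta,t)\le k/\nu^2$ and $\Phi_M(\Delta,t)\le\|\Delta\|^2_{\rm Fro}/t^2\le2nk/t^2$. Restricting $t$ to $[\zeta\nu^2,n/\zeta]$ therefore loses only $O(\zeta k)$.

Use a geometric grid of ratio $1+\eta$ on this range, as in Section E. At each grid point, it is enough to estimate $t\Phi_M(\Delta,t)/k$ within $O(\zeta')$, where $\zeta'=\zeta/\log(n/(\zeta\nu))$.

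Put $A=M+tI$ and $R=A^{-1}$. Since $\pm\Delta\preceq A/\nu$,

$$|x^\top\Delta y|\le|x|_A|y|_A/\nu,\qquad t\,|Re_u|_A^2=tR_{uu}\le1.\tag{S15}$$

The quantity $t\Phi_M(\Delta,t)/k$ is the average of $x_{uv}\,t\,b_{uv}^\top R\Delta Rb_{uv}$ over the changed edges. By (S15), each of these values is $O(1/\nu)$. By Hoeffding's inequality, a sample of $\tilde O((\nu\zeta')^{-2})$ edges suffices. It remains to estimate a given entry $t(R\Delta R)_{uv}$ within $O(\zeta')$.

**Removing the hubs.** Put $q=(\nu\zeta')^{-2}$. Call a node $u$ *heavy* if $t\ge q$ or $M_{uu}\ge q^2$, and *light* otherwise. We construct vectors $p_u$ with

$$t\,|p_u-Re_u|_A^2\le4/q.\tag{S16}$$

The left side equals $tf^\top Rf$, where $f=e_u-Ap_u$.

For heavy $u$, take $p_u=e_u/(M_{uu}+t)$. Then $f$ is the vector of edge weights at $u$, divided by $M_{uu}+t$. The weights are at most one, so

$$tf^\top Rf\le\|f\|^2\le\frac1{M_{uu}+t}\le\frac1q .$$

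When $t<q$, the triangle inequality then gives $tR_{uu}\le2t/(M_{uu}+t)+2/q\le4/q$ for every heavy $u$.

For light $u$, necessarily $t<q$. Let $p_u$ vanish on the heavy nodes and satisfy $Ap_u=e_u$ on the light nodes. The light block of $A$ has an entrywise nonnegative inverse, so $p_u\ge0$. Hence $f$ is nonnegative and supported on heavy nodes. Its entries sum to $1-t\,1^\top p_u\le1$. By convexity and the bound on $tR_{vv}$ at heavy nodes, $tf^\top Rf\le4/q$. This proves (S16).

By (S15) and (S16), $t\,p_u^\top\Delta p_v$ is within $O(1/(\nu\sqrt q))=O(\zeta')$ of the required entry.

**Random walks.** From a light node $u$, run the following walk. At a light node $a$, stop with probability $t/(M_{aa}+t)$. Otherwise move along an edge chosen in proportion to its weight. Return $\hat p_u=e_a/t$ on stopping at $a$, and return $\hat p_u=0$ on entering a heavy node. The Neumann series for the light block of $A$ shows that $\mathbb E\hat p_u=p_u$. For heavy $u$, set $\hat p_u=p_u$.

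Using independent copies, $t\,\hat p_u^\top\Delta\hat p_v$ has mean $t\,p_u^\top\Delta p_v$. It is deterministic if both nodes are heavy. Otherwise its absolute value is at most $q^2/(\nu t)$, because light nodes have degree at most $q^2/\nu$.

A walk takes $\tilde O(1+q^2/t)$ steps with high probability, and each step scans at most $q^2/\nu$ edges. After $\tilde O(k)$ work on the update, the entries of $\Delta$ and $M$ are available by lookup. Since $t\ge\zeta\nu^2$, Hoeffding's inequality gives the required accuracy in time $\operatorname{poly}(h,1/\varepsilon,\log n)$. ∎
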